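# Regular Grammar Inference from Unordered Examples in Polynomial Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic incremental algorithm that learns a deterministic finite automaton (DFA) with no teacher, no stored examples, and no assumption on the order of the examples. It requires a bound $N$ on the number of states and a stream in which no example is repeated. Over $k$ letters it retains $O(kN^2\log kN)$ bits and spends polynomial time per example. It outputs the minimum state DFA as soon as all short positive examples have appeared. The same memory suffices for unambiguous regular grammars, for which it is optimal up to the logarithmic factor. Variants of the algorithm tolerate polynomially many repetitions. We also prove that exponential memory is necessary if the bound $N$ is withheld, if every example may occur twice, or if a characteristic sample of polynomial size must suffice. These results answer a question of Parekh, Nichitiu, and Honavar.

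**Keywords:** grammar inference, finite automata, weighted automata, incremental algorithms, bounded memory, identification in the limit.

## 1 Introduction

Regular grammar inference asks a learner to find an unknown finite automaton from labeled strings. A learner that remembers all its data can identify the automaton in the limit [Gold, 1967], although finding a smallest DFA that fits an arbitrary sample is *NP*-hard [Gold, 1978]. The classical incremental algorithms obtain efficiency in three different ways. One stores every example [Dupont, 1996]. Another requires the examples in lexicographic order [Porat & Feldman, 1991]. The third, *IID* [Parekh, Nichitiu & Honavar, 1997], builds on *ID* [Angluin, 1981] and consults a teacher.

The authors of *IID* asked whether a learner without a teacher can avoid both storage and ordering while remaining efficient and convergent. They suggested that a bound on the number of states might help. Recent evidence has been negative: even with such a bound, exact identification from arbitrary enumerations of the positive examples takes exponential space [Flammarion *et al*, 2026]. Those enumerations may repeat strings.

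We show that the obstacle is repetition, and that arbitrary order can be handled efficiently. Our algorithm, *SID* (signature identification), adds each positive example into a pair of polynomials over a small finite field. It recovers the automaton from a differential equation satisfied by this pair. Together with our lower bounds, this gives the answer in Table 1. The upper bounds use only positive examples and polynomial time per example. The lower bounds allow negative examples, randomization, and unlimited time.

| Bound $N$ given | Repetitions | Memory in bits |
|---|---|---|
| yes | none | $O(kN^2\log kN)$ (Theorem 2) |
| yes | at most $e$ | polynomial in $k,N,e$ (Theorem 3) |
| yes | at most $e$ | $\Omega(\min(e,2^{N/3}))$ (Theorem 4) |
| no | none | $\Omega(2^{N/2})$ (Theorem 5) |

Table 1: Exact identification from examples in arbitrary order.

## 2 Preliminaries

The alphabet $\Sigma$ has $k$ letters, and $\lambda$ is the empty string. The *canonical DFA* of a regular language $L$ is its minimum state DFA, including the dead state if there is one. Suppose it has at most $N$ states, where $N\ge2$. Then each state is reached by a string of length at most $N-1$, and any two states are distinguished by a suffix of length at most $N-2$ [Moore, 1956].

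A *presentation* of $L$ is a finite or infinite sequence of strings, each labeled $+$ or $-$ according to its membership in $L$. It is *complete* if every string of $\Sigma^*$ occurs. A *repetition* is an occurrence of a string that has occurred earlier.

A *learner* keeps a bit string, its *memory*, between examples. It computes its new memory from the old memory and the current example, possibly using fresh random bits. Its hypothesis is a function of its memory. It *identifies* $L$ if all its hypotheses from some point on describe $L$. Scratch space erased after each example is not counted as memory. In our algorithms it is polynomial too.

A *transition system* over a field $\mathbb F$ is a finite dimensional space $X$ of row vectors with a linear operator $A_a$ for each $a\in\Sigma$. For $w=a_1\cdots a_n$ write $A_w=A_{a_1}\cdots A_{a_n}$. For $x\in X$, let $\langle x\rangle$ be the span of all $xA_w$. A *weighted automaton* consists of a transition system, a start vector $x$, and a column vector $y$. It computes the function $g(w)=xA_wy$, and its *dimension* is $\dim X$.

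A vector $u$ is *silent* if $uA_wy=0$ for all $w$. The silent vectors form an invariant subspace, and factoring it out leaves $g$ unchanged.

A nondeterministic automaton is *unambiguous* if every string has at most one accepting path. Every DFA is unambiguous, and an unambiguous regular grammar gives such an automaton with one state more than it has nonterminals. By counting paths, an unambiguous automaton with $N$ states gives a weighted automaton of dimension $N$ for the characteristic function of its language, over any field.

## 3 The Signature of a Language

We encode strings by iterated integrals [Chen, 1954]. These were recently used to test whether a noncommutative polynomial is zero [OpenAI, 2026; Bhardwaj *et al*, 2026]. This section proves the version of that method which we need. Lemma 1 follows the exterior power argument of [Lu, 2026, Lemma 2.2 and Proposition 4.1], with a different nilpotent encoding.

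Fix $r\ge1$ and put
$$K=4k,\qquad J=4r,\qquad D=20Kr^2.$$
Let $p<2D$ be the least prime with $p\ge D$, and let $\mathbb F$ be the field with $p$ elements. List the *tagged letters* $\Gamma=\Sigma\times\{0,1\}$ as $\gamma_1,\dots,\gamma_{2k}$, and define
$$P(z)=\prod_{i=1}^{K}(z-i),\qquad \omega_{\gamma_i}(z)=\frac1{(z-2i+1)(z-2i)}.$$
Each $P\omega_\gamma$ is a polynomial of degree $K-2$. It is nonzero at exactly two roots of $P$, and these pairs partition the roots. In particular, the polynomials $P\omega_\gamma$ are linearly independent over $\mathbb F$.

Expand $\omega_\gamma$ as a power series at $0$. For $\tau\in\Gamma^*$ define polynomials of degree less than $D$ by
$$I_\lambda=1,\qquad I_{\gamma\tau}=\int_0^z\omega_\gamma I_\tau \bmod z^D.$$
The formal integration divides only by $1,\dots,D-1$, so it is defined in $\mathbb F$. Note that $z^{|\tau|}$ divides $I_\tau$.

Let $\hat w$ be the string $w$ with its letters tagged $0,1,0,1,\dots$ from the left. The *signature* $\sigma(w)$ is $(I_{\hat w},0)$ if $|w|$ is even and $(0,I_{\hat w})$ if $|w|$ is odd. For $g:\Sigma^*\to\mathbb F$ put
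$$\sigma(g)=\sum_w g(w)\sigma(w).$$
Only strings shorter than $D$ contribute to this sum.

Given a transition system $X$, let tagged letters act on $\hat X=X\oplus X$ by
$$(u_0,u_1)B_{a,0}=(0,u_0A_a),\qquad (u_0,u_1)B_{a,1}=(u_1A_a,0).$$
The tags ensure that $B_\gamma^2=0$, even when the automaton has cycles. The matrix $\Psi=\sum_{\tau\in\Gamma^*}I_\tau B_\tau$ satisfies
$$\Psi(0)=\mathrm{Id},\qquad \Psi'\equiv\Big(\sum_\gamma\omega_\gamma B_\gamma\Big)\Psi\pmod{z^{D-1}}.\tag{1}$$
These equations determine its coefficients one after another.

For a weighted automaton computing $g$, let $\hat x=(x,0)$. Let $\hat y$ be the two-column matrix of the map $(u_0,u_1)\mapsto(u_0y,u_1y)$, and let $Y=\Psi\hat y$. Since $\hat xB_\tau=0$ unless $\tau=\hat w$ for some $w$, we have $\sigma(g)=\hat xY$.

Define $\vartheta f=Pf'$, and for $v\in\mathbb F(z)\otimes\hat X$ define
$$\theta v=Pv'+\sum_\gamma P\omega_\gamma\,vB_\gamma .$$
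The operator $\theta$ raises the degree of a polynomial vector by at most $K-1$. For polynomial $v$, equation (1) and induction give
$$(\theta^jv)Y\equiv\vartheta^j(vY)\pmod{z^{D-j}}.\tag{2}$$

Let $U(v)$ be the $\mathbb F(z)$-span of $v,\theta v,\theta^2v,\dots$. We call its dimension $s$ the *order* of $v$. The rule $\theta(fu)=Pf'u+f\theta u$ shows that the span stops growing at the first dependence. Hence $U(v)$ is $\theta$-invariant and has basis $v,\dots,\theta^{s-1}v$. If $v$ is a polynomial of degree at most $m$, the degrees of these basis vectors sum to at most
$$\Delta(s,m)=sm+Ks^2/2.$$

**Lemma 1:**
Let $v$ be a polynomial vector of degree at most $m$ and order $s$, with $\Delta(s,m)<p$. Then $U(v)=\mathbb F(z)\otimes X_0$ for a subspace $X_0\subseteq\hat X$ that is invariant under every $B_\gamma$.

**Proof:**
We may assume $v\neq0$. Divide $v\wedge\theta v\wedge\dots\wedge\theta^{s-1}v$ by the greatest common divisor of its coordinates. The result $\eta$ is a polynomial vector with coprime coordinates and degree $d<p$.

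Let $\tilde B_\gamma$ act on $\bigwedge^s\hat X$ by applying $B_\gamma$ to one factor at a time and summing. It is nilpotent, since a basis making $B_\gamma$ strictly triangular induces one making $\tilde B_\gamma$ strictly triangular. Because $U(v)$ is $\theta$-invariant, there is $h\in\mathbb F(z)$ with
$$P\eta'+\sum_\gamma P\omega_\gamma\,\eta\tilde B_\gamma=h\eta .$$
The coordinates of $\eta$ are coprime, so $h$ is a polynomial. Comparing degrees gives $\deg h\le K-1$.

Evaluate the equation at a root $i$ of $P$. Only one term on the left survives, and $\eta(i)\ne0$. Thus $h(i)$ is an eigenvalue of a nilpotent operator, so $h(i)=0$. There are $K$ such roots, whence $h=0$.

The coefficient of $z^{K+d-1}$ on the left is $d$ times the leading coefficient of $\eta$. Therefore $p$ divides $d$, and $d=0$. It follows that $U(v)=\{u:u\wedge\eta=0\}$ is defined by equations with constant coefficients, so $U(v)=\mathbb F(z)\otimes X_0$.

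Finally, for $u\in X_0$ the vector $\theta u=\sum_\gamma P\omega_\gamma\,uB_\gamma$ lies in $U(v)$. The independence of the $P\omega_\gamma$ gives $uB_\gamma\in X_0$. $\square$

**Lemma 2:**
In a weighted automaton, let $v$ be a polynomial vector of degree at most $m$ and order $s$. Suppose that $\Delta(s,m)+s\le T\le D$ and $vY\equiv0\pmod{z^T}$. Then both components of every coefficient of $v$ are silent.

**Proof:**
Assume $v\ne0$. Lemma 1 applies, and the coefficients of $v$ lie in the resulting space $X_0$. Let the rows of $E$ be a basis of $X_0$. The matrix with rows $v,\dots,\theta^{s-1}v$ equals $ME$, where $M$ is a square polynomial matrix. Its determinant is nonzero and has degree at most $\Delta(s,m)\le T-s$.

By (2), $MEY\equiv0\pmod{z^{T-s+1}}$. Multiplying by the adjugate of $M$ gives $(\det M)EY\equiv0\pmod{z^{T-s+1}}$. Hence $E\hat y=EY(0)=0$.

Thus $u_0y=u_1y=0$ for every $(u_0,u_1)\in X_0$. For a nonempty string $w$, apply its letters to $(u_0,u_1)$ with alternating tags starting from $b$. The result lies in $X_0$ and has $u_bA_w$ as a component. So $u_bA_wy=0$ as well. $\square$

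## 4 *SID* – Incremental Identification from the Signature

The learner keeps only the sum $G$ of the signatures of the positive examples. This sum does not depend on their order. The main task is to recover an automaton from it.

The learner first finds polynomials $c_0,\dots,c_J$ for which $\sum_jc_j\vartheta^jG$ vanishes to high order. Put $\Lambda=\sum_jc_j\theta^j$. We will show that the target satisfies $\Lambda\hat x=0$ exactly. The learner then constructs the most general transition system satisfying this equation, and solves for $y$.

To construct that system, we introduce a symbol for each coefficient of each component of $\theta^j\hat x$. Let $V$ have basis $t_{j,b,i}$, for $0\le j\le J$, $b\in\{0,1\}$, and $0\le i\le jK$. Put $t_{j,b}=\sum_it_{j,b,i}z^i$. Let
$$V^+=V\oplus\bigoplus_{a\in\Sigma}Va,$$
where $Va=\{va:v\in V\}$ is a formal copy of $V$. The space of *relations* $R\subseteq V^+$ is spanned by the coefficients of the following polynomials, for $b\in\{0,1\}$:
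$$
\begin{aligned}
&t_{0,1},\\
&t_{j+1,b}-Pt_{j,b}'-\sum_aP\omega_{a,1-b}\,(t_{j,1-b}\,a)\qquad(0\le j<J),\\
&\sum_{j=0}^Jc_jt_{j,b}.
\end{aligned}\tag{3}
$$

**Algorithm**

**Input:** A bound $N$ and a presentation without repetitions.
**Output:** A DFA after each example.

```
begin
  1) Set r = N, compute K, J, D, p, and set G = (0,0).

  2) Read the next example w.
     if w is positive and |w| < D then G = G + σ(w)

  3) Find c_0,...,c_J, of degree at most JK and not all zero, with
         Σ_j c_j ϑ^j G ≡ 0  (mod z^(D-J)).

  4) Build V and R as in (3).
     while R ∩ V ≠ 0 do
         replace V by V/(R ∩ V), and R by its image in the new V⁺
     end while
     Check that V⁺ = V ⊕ R and dim V ≤ J.
     Let vA_a be the element of V congruent to va modulo R.
     Let x be the image of t_{0,0} in V.

  5) Compute Ψ for this transition system from (1).
     Solve the linear equations (x,0) Ψ ŷ = G for y.

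  6) Convert the weighted automaton to a DFA and output it.
     Erase the work of steps 3-6 and goto step 2.
end
```

All choices are made by a fixed rule. If a step fails, the learner outputs the DFA that rejects everything and returns to step 2.

In step 6 the learner computes the span of the vectors $A_wy$ by closing $\{y\}$ under the operators $A_a$. This lets it test whether $xA_u-xA_{u'}$ is silent, that is, whether $u$ and $u'$ agree on all suffixes. It then lists the classes of strings by breadth first search from $\lambda$. The class of $u$ is accepting if $xA_uy\ne0$. The step fails if more than $N$ classes appear.

### 4.1 Example

Let $\Sigma=\{a\}$, $L=(aa)^*$, and $N=2$, so that $D=320$ and $p=331$. Write $P_0=(z-1)(z-2)$ and $P_1=(z-3)(z-4)$, with $\omega_{a,b}=1/P_b$. Once the short positive examples have arrived, in any order, $G=(1+z^2/48+\cdots,\,0)$.

In every transition system,
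$$\theta\hat x=(0,\;P_1\,xA_a),\qquad \theta^2\hat x=(P\,xA_a^2,\;PP_1'\,xA_a).$$
For $\Lambda=\theta^2-P_0P_1'\theta-P$ we therefore have $\Lambda\hat x=(P\,(xA_a^2-x),\,0)$. This vanishes in the target, so $\Lambda$ is one solution of step 3.

With this solution, step 4 returns the most general system in which $xA_a^2=x$. It has basis $x,xA_a$. In step 5, the constant term of $G$ gives $xy=1$, and the linear term gives $xA_ay=0$. Step 6 returns the two-state DFA for $L$.

### 4.2 Correctness Proof

**Theorem 1:**
Let $g:\Sigma^*\to\mathbb F$ be computed by a weighted automaton of dimension at most $r$. If $G=\sigma(g)$, then steps 3–5 succeed and return a weighted automaton computing $g$.

**Proof:**
Fix an automaton for $g$ of dimension at most $r$ with no nonzero silent vector, and call it the target.

*Step 3 finds a true equation.* For any $c_0,\dots,c_J$ of degree at most $JK$, the vector $v=\Lambda\hat x$ in the target has degree less than $2JK$. By (2),
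$$vY\equiv\sum_jc_j\vartheta^jG\pmod{z^{D-J}}.$$
The condition $v=0$ imposes at most $2r\cdot2JK=J^2K$ homogeneous linear equations on $(J+1)(JK+1)$ unknowns. It has a nonzero solution, so step 3 succeeds.

Conversely, take any solution of step 3. The vector $v$ has degree at most $m=8Kr$ and order $s\le2r$. Since $K\geq4$,
$$\Delta(s,m)+s\le18Kr^2+2r\le D-J.$$
Lemma 2 gives $v=0$. Thus the target satisfies $\Lambda\hat x=0$.

*The equation bounds the dimension.* We claim that in every transition system,
$$\Lambda\hat x=0\quad\text{implies}\quad\dim\langle x\rangle\le J.\tag{4}$$
Indeed, the equation shows that $\hat x$ has order at most $J$, and $\Delta(J,0)=8Kr^2<p$. By Lemma 1, all the vectors $\hat xB_{\hat w}$ lie in one space of dimension at most $J$. The map $(u_0,u_1)\mapsto u_0+u_1$ sends them to the vectors $xA_w$. This proves (4).

*Step 4 succeeds.* A linear map $\varphi$ from $V$ to a transition system $X$ extends to $V^+$ by $va\mapsto\varphi(v)A_a$. Call $\varphi$ a *model* if this extension vanishes on $R$.

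Put $x=\varphi(t_{0,0})$. By (3), $\varphi$ is a model exactly when
$$(\varphi(t_{j,0}),\varphi(t_{j,1}))=\theta^j\hat x\ \ (0\le j\le J)\qquad\text{and}\qquad\Lambda\hat x=0.$$
So the target provides a model. Moreover, every model has $\varphi(V)\subseteq\langle x\rangle$, and $\dim\langle x\rangle\le J$ by (4).

Every model vanishes on $R\cap V$. Composition with the quotient map therefore identifies the models after a pass through the loop with those before it, and the facts just stated remain true. Each pass lowers $\dim V$, so the loop ends with $R\cap V=0$.

Suppose that then $V\oplus R\ne V^+$. Form $X$ by adjoining new basis vectors $e_1,\dots,e_{J+1}$ to $V$. There is a linear map $\psi:V^+\to X$ that is the identity on $V$, vanishes on $R$, and has $e_1$ in its image. Define
$$vA_a=\psi(va)\quad(v\in V),\qquad e_iA_a=e_{i+1},$$
where $e_{J+2}=0$. The inclusion of $V$ in $X$ extends to $\psi$, so it is a model. The invariant space $\langle x\rangle$ contains $V$, hence $\psi(V^+)$, hence every $e_i$. This contradicts (4).

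Therefore $V^+=V\oplus R$, and the operators in step 4 are well defined. The identity map of $V$ is a model for them. Hence the constructed system satisfies $\Lambda\hat x=0$ and $\dim V\le J$.

*Step 5 finds $g$.* Let $\varphi$ be the model provided by the target. Since $va-vA_a\in R$, we have $\varphi(vA_a)=\varphi(v)A_a$ for all $v\in V$. Composing $\varphi$ with the target's output vector thus gives a vector $y^*$ with which the constructed system computes $g$. This vector solves the equations of step 5.

Let $y$ be any solution. The automaton with output vector $y-y^*$ has $\hat xY=0$. The order $s$ of $\hat x$ is at most $J$, so $\Delta(s,0)+s\le8Kr^2+4r\le D$. By Lemma 2, $xA_w(y-y^*)=0$ for every $w$. Hence $y$ also gives an automaton for $g$. $\square$

**Theorem 2:**
Let the canonical DFA of $L$ have at most $N$ states. On every presentation without repetitions, *SID* outputs this DFA from the moment all positive strings shorter than $80kN^2$ have appeared. It uses $O(kN^2\log kN)$ bits of memory and polynomial time per example.

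If the conversion in step 6 is omitted, the same holds for every language with an unambiguous automaton of at most $N$ states. The hypothesis is then a weighted automaton for its characteristic function.

**Proof:**
Here $D=80kN^2$. From the stated moment on, each string of $L$ shorter than $D$ has been added exactly once. So $G$ is the signature of the characteristic function of $L$, and Theorem 1 applies. The classes listed in step 6 are the states of the canonical DFA. The resource bounds are verified in Section 4.3. $\square$

### 4.3 Complexity Analysis

The pair $G$ consists of $2D$ field elements, which take $O(kN^2\log kN)$ bits. The signature of a string $w$ shorter than $D$ is computed from right to left in $O(|w|D)$ field operations. Longer strings are only read.

Step 3 solves a linear system with $O(kN^2)$ equations and unknowns. Step 4 makes $O(kN^2)$ passes, each performing Gaussian elimination on $O(kN^2)$ rows and $O(k^2N^2)$ columns. This dominates the other steps, so an update takes $O(k^5N^8)$ field operations.

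If the presentation is complete, a counter of $O(D\log(k+1))$ bits detects when all strings shorter than $D$ have arrived. Steps 3–6 then need to be run only once.

For unambiguous automata with $k\ge2$, the memory bound is optimal up to its logarithmic factor. Let $0$ and $1$ be two letters, and let $h=\lfloor N/3\rfloor$. Every subset of
$$\{0^i1a0^j:\ 0\le i,j<h,\ a\in\Sigma\}$$
has an unambiguous automaton with $3h$ states. It has a state for each prefix $0^i$, each prefix $0^i1$, and each remaining suffix $0^j$. There are $2^{kh^2}$ such subsets, and they require different memories. Hence $\Omega(kN^2)$ bits are necessary.

### 4.4 Repetitions and Earlier Convergence

**Theorem 3:**
Suppose the learner is told that the canonical DFA has at most $N$ states and that the presentation has at most $e$ repetitions. Put $W=N+e$. The following learners output the canonical DFA from the moment all positive strings of length at most $2N-2$ have appeared.

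(a) A deterministic learner with $O(kW^2N^2\log kW)$ bits of memory.

(b) A randomized learner with $O(kWN\log(W/\delta))$ bits of memory, which fails with probability at most $\delta$ on each presentation.

After reading an example, both take time polynomial in $k$ and $W$, and in case (b) also in $1/\delta$.

**Proof:**
Put $\ell=2N-2$. Let $g(w)$ be the number of positive occurrences of $w$ so far if $|w|\le\ell$, and let $g(w)=0$ otherwise. Consider any time from the stated moment on.

Call two strings $u,u'$ of the same length $i\le\ell$ equivalent if $g(uv)=g(u'v)$ for all $v$. Unless $u$ is a prefix of a repeated string, its class is determined by the DFA state it reaches. So each length has at most $W$ classes. The classes $C$, their successors $Ca$, and their values $g(C)$ form the *diagram* of $g$.

The diagram yields the canonical DFA in polynomial time. A string of length at most $\ell$ is in $L$ exactly when its value is nonzero. A search on pairs of classes therefore decides whether two strings of length at most $N$ are distinguished by a suffix of length at most $N-2$. By Section 2, breadth first search with this test constructs the canonical DFA. It remains to recover the diagram.

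(a) The diagram gives a weighted automaton for $g$ of dimension at most $r=W(\ell+1)$. Maintain $\sigma(g)$ for this value of $r$. Since $p>e+1$, Theorem 1 recovers $g$ exactly. The test for silent vectors then builds the diagram one length at a time.

(b) Work modulo the least prime $p_1\ge(\ell+1)^2W^3/\delta$. Store independent uniform residues $\rho_{j,t,a}$ for $0\le j\le W$, $1\le t\le\ell$, and $a\in\Sigma$. Define
$$\phi_j(a_1\cdots a_i)=\prod_{t=1}^i\rho_{j,t,a_t},\qquad f(u)=\sum_vg(uv)\phi_0(v).$$
For $1\le j\le W$, maintain the counters
$$H_{i,j}=\sum_{|u|=i}\phi_j(u)g(u)\quad(i\le\ell),\qquad H_{i,j,a}=\sum_{|u|=i}\phi_j(u)f(ua)\quad(i<\ell).$$
Each example contributes at most one product to each counter. There are $O(kWN)$ residues and counters in all.

Suppose the classes and transitions are known up to length $i$. Dynamic programming gives $\Phi_j(C)=\sum_{u\in C}\phi_j(u)$ for each class $C$ of that length. We have
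$$H_{i,j}=\sum_C\Phi_j(C)g(C),\qquad H_{i,j,a}=\sum_C\Phi_j(C)f(Ca).$$
Solve these systems, and merge the pairs $(C,a)$ with equal $f(Ca)$ to obtain the next classes. Abandon the attempt if a system has no unique solution or more than $W$ classes appear. The result is correct provided that, at each length, the matrix $(\Phi_j(C))$ has full column rank and $f$ separates the classes.

The top square minor of this matrix is a polynomial of degree at most $W\ell$ in the residues. It is nonzero: if the residues with index $j$ are the indicators of the letters of a string in the $j$-th class, the minor equals $1$. For two distinct classes, the difference of their $f$-values is a nonzero polynomial of degree at most $\ell$. This is because distinct suffixes give distinct monomials and $p_1>e+1$.

A nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/p_1$ [Schwartz, 1980]. For a fixed $g$, the failure probability is thus at most $(\ell+1)^2W^2/p_1\le\delta/W$. At most $e+1\le W$ different functions $g$ occur from the stated moment on, and a union bound completes the proof. $\square$

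## 5 Lower Bounds

In this section $\Sigma=\{0,1\}$, $U=\Sigma^n$, and $q=2^n$. For $u,v\in U$ put $L_{u,v}=u(U\setminus\{v\})$. The language $uU$ has a DFA with $2n+2$ states. The language $L_{u,v}$ has one with $3n+1$ states: the $2n$ proper prefixes of $uv$, a further $n$ states that count remaining letters, and a dead state.

We extend a learner arbitrarily to sequences outside its specification, respecting its memory bound if that bound is fixed in advance. Within each phase below, strings are listed by length and then lexicographically. We use the following standard fact, a classical case of the average encoding theorem [Klauck *et al*, 2007].

**Lemma 3:**
Let $(Z_{u'})_{u'\in U}$ be independent, identically distributed finite random variables. Let $M$ be a random variable with at most $2^m$ values. Let $u\in U$ be uniform and independent of all these, and let $Z^*$ be a further independent copy of $Z_{u'}$. Then $(u,M,Z_u)$ and $(u,M,Z^*)$ are within total variation distance $\varepsilon=\sqrt{m/q}$.

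**Proof:**
By independence, the mutual informations between $M$ and the individual $Z_{u'}$ sum to at most $m$. By Pinsker's inequality, the distance for a fixed $u'$ is at most the square root of the corresponding term. Averaging and concavity give the claim. $\square$

In each proof, the first phase is generated from the variables $Z_{u'}$. The string $u$ is uniform and independent of them, and $M_i$ is the memory after phase $i$. The *modified experiment* keeps the first phase but uses $Z^*$ in place of $Z_u$ afterwards.

**Theorem 4:**
Let $N\ge3n+1$ and $e\ge2^{n+1}$. Suppose a learner identifies every DFA with at most $N$ states, with probability at least $2/3$, from every complete presentation that has at most $e$ repetitions and contains no string more than twice. Then it needs $\Omega(2^n)$ bits of memory.

**Proof:**
Suppose it uses fewer than $m$ bits. Let each $Z_{u'}$ be blank with probability $1/2$, and uniform in $U$ otherwise. Let $i=Z_u$ if $Z_u$ is not blank, and choose $i$ uniformly otherwise. Let $S\subseteq U$ contain $i$ exactly when $Z_u$ is blank, and contain each other string independently with probability $1/2$. Then $S$ and $i$ are uniform and independent. Present:

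1. $(u'Z_{u'},-)$ for each $u'$ such that $Z_{u'}$ is not blank;
2. $(uv,+)$ for $v\in S$;
3. $(uv,+)$ for $v\in U\setminus\{i\}$;
4. every string outside $uU$, labeled $-$.

This is a complete presentation of $uU$ if $i\in S$, and of $L_{u,i}$ otherwise. It has at most $2q$ repetitions, and no string occurs more than twice.

Guess that $i\in S$ exactly when the hypotheses eventually all accept $ui$. The guess is right with probability at least $2/3$. By Lemma 3, it is right with probability at least $2/3-\varepsilon$ in the modified experiment.

In that experiment $i$ is independent of $(u,M_2,S)$, and the guess depends only on $(u,M_2,i)$ and fresh random bits. Fix $u$ and apply Lemma 3 to $M_2$ and the membership bits of $S$, with index $i$. The guess is right with probability at most $1/2+\varepsilon$. Hence $\varepsilon\ge1/12$ and $m\ge q/144$. $\square$

By Theorems 3 and 4, when $N$ is given, memory polynomial in $N$ suffices exactly when the number of repetitions is polynomially bounded.

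**Theorem 5:**
Suppose a learner, given no bound on the number of states, identifies every finite language with probability at least $2/3$ from every complete presentation without repetitions. Then for each $n$ there is a target with at most $2n+2$ states on which, with positive probability, it uses $\Omega(2^n)$ bits. This happens on a sequence of distinct examples of length $2n$.

**Proof:**
Suppose it always uses fewer than $m$ bits on such sequences. Call a memory *long* if it has at least $m$ bits. Let $Z_{u'}=(b_{u'},S_{u'})$ consist of a fair bit and an independent uniform subset of $U$. Present:

1. $(u'v,-)$ for each $u'$ with $b_{u'}=1$ and each $v\in S_{u'}$;
2. $(uv,+)$ for $v\in U\setminus S_u$;
3. every string outside $uU$ not yet shown, labeled $-$.

Phase 1 is consistent with the empty language, so $M_1$ is not long. If $b_u=0$, phases 1 and 2 are consistent with $uU$, so $M_2$ is not long either.

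In the modified experiment, $M_2$ is independent of the bit of $Z^*$. Let $\pi$ be the probability that $M_2$ is long there. Lemma 3, applied to the event that $M_2$ is long and the bit is $0$, gives $\pi/2\le\varepsilon$. Applying it with the bit $1$ shows that, in the original experiment,
$$\Pr[M_2\text{ is long}\mid b_u=1]\le2(\pi/2+\varepsilon)\le4\varepsilon.$$

If $b_u=1$, the three phases form a complete presentation of $u(U\setminus S_u)$ without repetitions. Condition on $b_u=1$, on $u$, and on all $Z_{u'}$ with $u'\ne u$. Phase 3 is then fixed, while the target is uniform among $2^q$ languages. From any fixed memory, the probabilities of converging to these languages during phase 3 sum to at most $1$. So the probability of success with $M_2$ not long is at most $2^{m-q}$.

It follows that $2/3\le4\varepsilon+2^{m-q}$, and hence $m=\Omega(q)$. $\square$

Our algorithms may wait for exponentially many examples. With unrestricted storage, a *characteristic sample* of polynomial size forces convergence whatever other examples accompany it [Oncina & García, 1992]. No learner with polynomial memory has this property.

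**Theorem 6:**
Suppose a learner uses fewer than $m$ bits. Suppose also that each target $L$ with at most $3n+1$ states has a set $C(L)$ of at most $c$ strings with the following property: after any finite presentation without repetitions that includes $C(L)$, the hypothesis is $L$ with probability at least $2/3$. Then $m+c=\Omega(2^n)$.

**Proof:**
Let each $Z_{u'}$ be uniform in $U$. Put $v=Z_u$, and choose $v'\in U$ uniformly and independently. Present:

1. $(u'Z_{u'},-)$ for every $u'\in U$;
2. the strings of $C(L_{u,v})\cup C(L_{u,v'})$ other than $uv$ and $uv'$, labeled according to $uU$.

All labels are correct for $L_{u,v}$. The sequence includes $C(L_{u,v})$ unless that set contains $uv'$, which has probability at most $c/q$. It has no repetition unless phase 2 contains some $u'Z_{u'}$ with $u'\ne u$, which has probability at most $2c/q$. So the final hypothesis is $L_{u,v}$ with probability at least $2/3-3c/q$.

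The modified experiment is symmetric in $v$ and $v'$. Since $v=v'$ with probability $1/q$, its final hypothesis is $L_{u,v}$ with probability at most $(1+1/q)/2$. Lemma 3 now gives
$$\frac16\le\frac{3c}{q}+\frac1{2q}+\sqrt{\frac mq},$$
and the theorem follows. $\square$

## 6 Discussion

The question raised in [Parekh, Nichitiu & Honavar, 1997] has a positive answer when the learner is given a bound on the number of states and repetitions are few. Neither condition can be dropped. Up to a logarithmic factor, the memory of *SID* is within the space bound stated for *IID*, which has a teacher.

Porat and Feldman [1991] learn from ordered examples in polynomial space. They also show that finite working storage does not suffice for arbitrary presentations. Theorem 5 excludes even storage that grows polynomially with the target and the length of the examples, for randomized learners and without repetitions. Dupont's algorithm [Dupont, 1996] converges once it has seen a characteristic sample, but it stores its examples. Theorem 6 shows that this guarantee cannot be kept with polynomial memory.

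The closest work on learning is [Flammarion *et al*, 2026]. Given a bound on the number of states, their polynomial space learner searches through all DFA and converges to a sublanguage that may omit exponentially many strings. They prove that an exponential omission is unavoidable on general enumerations of positive examples. They also note that exact identification is possible if every string recurs infinitely often. Theorems 2 and 3 give exact identification with polynomial time updates when repetitions are few. Theorem 4, like their lower bound, rests on the Index problem of communication complexity. It shows that negative examples do not remove the difficulty caused by repetition.

The closest algebraic work is [Lu, 2026, Corollary 1.3]. It reconstructs an acyclic weighted automaton with $S$ states from $O(k^5S^4)$ fixed matrix evaluations. Evaluations are additive over strings, so that result could also be used to build a learner with a larger polynomial memory. Theorem 1 needs only $O(kr^2)$ field elements for dimension $r$, and it applies directly to automata with cycles. Steps 3–5 follow the plan of Prony's method and Berlekamp–Massey decoding [Massey, 1969]. The loop in step 4 is a linear form of folding [Stallings, 1983], as in vector enumeration [Linton, 1991]. The dimension bound (4) is what makes this loop produce a complete automaton without introducing further vectors.

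Random evaluations were used to learn weighted automata in [Klivans & Shpilka, 2006], and additive sketches were used for streamed tensors in [Kressner, Vandereycken & Voorhaar, 2023]. Theorem 3(b) combines these ideas with the determinism of the target, which makes the number of counters linear in $W$.

*SID* has two limitations beyond those shown to be necessary. Its hypotheses before convergence need not agree with the examples already seen. Its memory also exceeds the $O(kN\log N)$ bits that describe a DFA. A random fingerprint of that smaller size determines the target, but we know no efficient way to invert it. An exhaustive search could be spread over exponentially many later examples, by the delaying device discussed in [Pitt, 1989]. It remains open whether nearly linear memory is compatible with polynomial time updates and no such delay.
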